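\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[round]{natbib}

\title{Hidden seasons: the period and the order of seasonal hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newtheorem{hyp}{}
\renewcommand{\thehyp}{(A\arabic{hyp})}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\maketitle

\paragraph{Abstract}In this paper, we ask whether the season of a seasonal hidden Markov model (SHMM) can be both invisible and indispensable: the observations are stationary, yet no homogeneous model with as many states produces them. For $K$ states, period $T$ and invertible transition matrices, we find the exact number of states that a homogeneous model needs in the worst case. It is $K$ for $K\leq 3$, $(K-1)T+1$ for $K=4,5$, and $KT$ for $K\geq 6$. We then study the minimal number of states of a stationary process as a function of the period allowed to the model. We characterize these functions up to an additive constant, in terms of periodic orbits of semialgebraic relations. It follows that the period of a model with the fewest states is not identifiable. Finally, we show that no algorithm can tell whether a given hidden Markov model can be made smaller by adding a season.

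\section{Introduction}

Hidden Markov models (HMM) with periodic parameters are used to describe rainfall \citep{touron} and animal behaviour \citep{koslik}. The observations $(Y_t)$ are driven by an unobserved Markov chain $(X_t)$ with $K$ states, and both the transition matrices and the emission distributions repeat with period $T$. \citet{touron} called them \emph{seasonal hidden Markov models} (SHMM). He proved that they are identifiable, up to a relabelling of the states at each time, when the transition matrices are invertible and the emission distributions are linearly independent. He deduced the consistency of the maximum likelihood estimator. His identifiability theorem extends that of \citet{gassiat} for homogeneous models, where distinct emission distributions are in fact enough \citep{alexandrovich}. In these results, $K$ and $T$ are given.

\paragraph{Motivation}One would expect to read $T$ off the data and to choose $K$ afterwards. A neglected season may inflate the number of states \citep{pohle}, but a season that is absent from the data seems to be of no use. Under the assumptions above this is correct. However, models in which several states share an emission distribution are common, since this is how non-geometric sojourn times are obtained \citep{langrock}. This raises three questions.
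\begin{itemize}
\item Can a SHMM have stationary observations and still need its season?
\item If so, how many states can such a \emph{hidden season} save?
\item Is its period determined by the law of the observations?
\end{itemize}
For a stationary process $Y$, we denote by $\kappa_Y(T)$ the least number of states of a SHMM with period $T$ that generates $Y$. Thus $\kappa_Y(1)$ is the usual order of $Y$, and the three questions concern the function $\kappa_Y$.

\paragraph{Our contribution}Storing the date in the hidden state gives $\kappa_Y(1)\leq T\kappa_Y(T)$. We show that this crude bound is attained, already by binary processes generated by six states with positive and invertible transition matrices. For invertible transition matrices, we determine the worst case for every $K$ and $T$ (Theorem \ref{theo-cost}). We then describe all the functions $\kappa_Y$ on finite alphabets, up to an additive constant (Theorem \ref{theo-profile}). For instance, there is a stationary process whose smallest models have period $7$, period $365$, or a multiple of one of these, and no other period. Moreover, the existence of a period that saves a state is undecidable, even for a fixed number of states.

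The order of homogeneous models has a long history. Its description by invariant polyhedral cones is due to \citet{dharmadhikari} and \citet{heller}; see \citet{benvenuti} for the parallel theory of positive systems. \citet{fox} and \citet{dn} used spell lengths with oscillating probabilities, together with the Perron--Frobenius theorem, to obtain processes of small rank and of large or infinite order. \citet{fanizza} showed that these processes have small quantum models. Our lower bound uses the same spectral obstruction. What we add is that a small classical model with a calendar can produce such oscillations while keeping its output exactly stationary. In hypothesis testing, \citet{cover} showed that a clock strengthens a finite memory. Theorem \ref{theo-profile} is a dynamical counterpart of the universality theorems for nonnegative factorizations and nested polytopes \citep{shitov,dobbins}. From the latter paper we borrow the idea of placing variables in an array constrained along rows and columns. To our knowledge, the dependence of the order of a stationary process on the period of the model has not been studied.

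\paragraph{Outline}In Section \ref{sec2}, we find what remains identifiable when states share their emission distributions, and we compute the cost of removing a hidden season. In Section \ref{sec3}, we characterize the functions $\kappa_Y$ and give two applications.

\section{Removing a hidden season}\label{sec2}

\subsection{Model description}

Let $\mathsf{Y}$ be a Polish space. A SHMM with $K$ states and period $T$ is given by an initial distribution $\pi$, stochastic $K\times K$ matrices $Q(t)$ and probability measures $\nu_{k,t}$ on $\mathsf{Y}$, where $Q(t)$ and $\nu_{k,t}$ are $T$-periodic in $t$. The chain $(X_t)$ moves from time $t$ to time $t+1$ according to $Q(t)$. Given the chain, the $Y_t$ are independent with laws $\nu_{X_t,t}$. We do not require $T$ to be the least period, and a HMM is a SHMM with period $1$. We allow the state space to vary periodically and to have at most $K$ elements at each time, since states can be duplicated. We write $\one$ and $J$ for vectors and matrices of ones, and $D_B(t)=\diag(\nu_{k,t}(B))_k$.

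Throughout the paper, $Y$ is stationary. The initial distributions that give the law of $Y$ form a compact convex set, which is stable under multiplication by $Q(1)\cdots Q(T)$ and so contains a fixed point. We may therefore assume that the law $\pi(t)$ of $X_t$ is $T$-periodic, and index time by $\mathbb{Z}$. After deleting null states, we may also assume that $\pi(t)$ has positive entries.

For all integers $S,m\geq 1$,
\begin{equation}\label{eq-trivial}
\kappa_Y(mS)\leq\kappa_Y(S)\leq m\,\kappa_Y(mS).
\end{equation}
The first inequality is obvious. For the second, shift a model with period $mS$ by a uniform random element of $\{0,S,\dots,(m-1)S\}$, and add the shifted date modulo $mS$ to the state. The law of $Y$ is unchanged and the new model has period $S$.

The theorems of this section use one assumption of \citet{touron}, and no assumption on the emission distributions.

\begin{hyp}\label{hyp-inv}
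For every $t$, the matrix $Q(t)$ is invertible.
\end{hyp}

Deleting null states preserves \ref{hyp-inv}. Indeed, the rows of $Q(t)$ indexed by the support of $\pi(t)$ are independent and are carried by the support of $\pi(t+1)$. The size of the support is thus nondecreasing and periodic, hence constant.

\subsection{Identifiability}

\begin{theo}\label{theo-id}
Let $Y$ be a stationary process generated by a SHMM satisfying \ref{hyp-inv}. Then the set of emission distributions at time $t$ does not depend on $t$. Let $\nu_1,\dots,\nu_c$ be its distinct elements, and define the \emph{type} $Z_t$ of $X_t$ by $\nu_{X_t,t}=\nu_{Z_t}$. Then $Z$ is stationary. The measures $\nu_i$ and the law of $Z$ are determined by the law of $Y$, up to the numbering of the types.
\end{theo}

\begin{proof}
Let $\mathcal{G}_t$ be the span of the row vectors $(\Prob(A,X_t=k))_k$, for $A\in\sigma(Y_s,s<t)$. These spaces are $T$-periodic, and $\mathcal{G}_tD_B(t)Q(t)\subset\mathcal{G}_{t+1}$ for every Borel set $B$. Take $B=\mathsf{Y}$. By \ref{hyp-inv}, $\dim\mathcal{G}_t$ is nondecreasing, hence constant, and $\mathcal{G}_tQ(t)=\mathcal{G}_{t+1}$. It follows that $\mathcal{G}_tD_B(t)\subset\mathcal{G}_t$ for all $B$. Let $\Pi_\nu(t)$ be the coordinate projection on the states $k$ with $\nu_{k,t}=\nu$. It is a polynomial in the matrices $D_B(t)$, so it also preserves $\mathcal{G}_t$.

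Let $\mu_{k,t}$ be the law of $(Y_t,Y_{t+1},\dots)$ given $X_t=k$, and put $\Phi_t(g)=\sum_kg_k\mu_{k,t}$. Let $\Sigma$ map a signed measure on $\mathsf{Y}^{\mathbb{N}}$ to its image under the shift, so that $\Sigma\Phi_t(g)=\Phi_{t+1}(gQ(t))$. The space $\mathcal{E}=\Phi_t(\mathcal{G}_t)$ is spanned by the measures $\Prob(A,(Y_t,Y_{t+1},\dots)\in\cdot\,)$, for $A\in\sigma(Y_s,s<t)$. It depends only on the law of $Y$ and, by stationarity, not on $t$. As $\Sigma\mathcal{E}=\Phi_{t+1}(\mathcal{G}_{t+1})=\mathcal{E}$, the map $\Sigma$ is a bijection of $\mathcal{E}$.

For a probability measure $\nu$, let
$$\mathcal{E}_\nu=\{\mu\in\mathcal{E}:\mu=\nu\otimes\Sigma\mu\}.$$
This space contains $\Phi_t(\mathcal{G}_t\Pi_\nu(t))$, and the latter spaces span $\mathcal{E}$. The operator $\mu\mapsto\Sigma^{-1}[\mu(B\times\cdot\,)]$ is therefore well defined on $\mathcal{E}$, and it acts on $\mathcal{E}_\nu$ as the scalar $\nu(B)$. Hence the $\mathcal{E}_\nu$ are in direct sum, and $\mathcal{E}_\nu=\Phi_t(\mathcal{G}_t\Pi_\nu(t))$ for all $t$. Since $\mathcal{G}_t$ contains the positive vector $\pi(t)$, we have $\mathcal{E}_\nu\neq\{0\}$ if and only if $\nu$ is an emission distribution at time $t$. This identifies $\nu_1,\dots,\nu_c$.

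Let $p_i$ be the projection on $\mathcal{E}_{\nu_i}$ in this direct sum. For $g\in\mathcal{G}_t$, we have $p_i\Phi_t(g)=\Phi_t(g\Pi_{\nu_i}(t))$. Thus $\Prob(Z_t=i_0,\dots,Z_{t+n}=i_n)$ is the total mass of $p_{i_n}\Sigma\cdots p_{i_1}\Sigma p_{i_0}\mu_Y$, where $\mu_Y=\Phi_t(\pi(t))$ is the law of $Y$. This depends neither on $t$ nor on the model.
\end{proof}

\paragraph{Remark}If the $K$ emission distributions are distinct at a single time, then $c=K$ and $Z$ is a relabelling of $X$. It is a stationary Markov chain, hence a homogeneous one. So under \ref{hyp-inv}, a season can only hide among states of the same type.

\subsection{Number of states}

\begin{theo}\label{theo-cost}
Let $K,T\geq 1$. Among the stationary processes generated by a SHMM with $K$ states and period $T$ satisfying \ref{hyp-inv}, the largest value of $\kappa_Y(1)$ is
$$\begin{cases}K&\text{if }K\leq 3,\\ (K-1)T+1&\text{if }K=4\text{ or }5,\\ KT&\text{if }K\geq 6.\end{cases}$$
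For $K\geq 4$, it is attained with $\mathsf{Y}=\{0,1\}$ by a model whose transition and emission probabilities are all positive.
\end{theo}

\begin{proof}
\emph{Upper bound.} For $K\geq 6$, this is \eqref{eq-trivial}. Let $K\leq 5$. A HMM for $Z$ gives a HMM for $Y$ with the same states, so by Theorem \ref{theo-id} we may assume that $Y=Z$ and $\nu_i=\delta_i$. If $c=1$, one state is enough, so let $c\geq 2$. The integer $r_i=\dim\mathcal{E}_{\nu_i}\geq 1$ is at most the number of states of type $i$ at any time. Hence $\sum_ir_i\leq K$.

We use the following classical criterion. Let $\mathcal{F}$ be a finite set of laws on $\mathsf{Y}^{\mathbb{N}}$, each with a deterministic first letter. If the convex hull of $\mathcal{F}$ contains $\mu_Y$ and $\Sigma\mathcal{F}$, then $\kappa_Y(1)\leq|\mathcal{F}|$. Indeed, the coefficients of these convex combinations give an initial distribution and a transition matrix on $\mathcal{F}$. We distinguish three cases; the first two follow ideas of \citet{fox} and \citet{dn}.

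(a) \emph{All the $r_i$ are at most $2$.} The probability measures in $\mathcal{E}_{\nu_i}$ form a point or a compact segment. Let $\mathcal{F}$ be the set of all the endpoints. Here $p_i$ is the restriction to sequences starting with $i$, so it preserves positivity. Every probability measure in $\mathcal{E}$ is thus in the convex hull of $\mathcal{F}$, and $\kappa_Y(1)\leq K$.

(b) \emph{Some $r_i$ equals $1$.} Then the past and the future are independent given $Y_t=i$. Take the homogeneous model built for \eqref{eq-trivial}. Merge its states of type $i$ into one, averaging their outgoing transitions under the stationary distribution. This preserves the probability of every word in which $i$ occurs only in the first or last position. In both models, the probabilities of the other words follow from the rule $\Prob(wiw')=\Prob(wi)\Prob(iw')/\Prob(i)$. Hence $\kappa_Y(1)\leq(K-1)T+1$.

(c) \emph{Neither (a) nor (b) holds.} Then $K=5$, $c=2$ and, say, $(r_1,r_2)=(2,3)$. So $\mathcal{G}_t=\R^5$, every $\mu_{k,t}$ belongs to $\mathcal{E}$, and there are three states of type $2$ at each time. The $\mu_{k,t}$ of type $1$ lie on a line. Let $\mathcal{F}$ consist of the two extreme ones and of the $\mu_{k,t}$ of type $2$. Its convex hull contains every $\mu_{k,t}$, so $\kappa_Y(1)\leq 3T+2\leq 4T+1$.

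As case (a) always holds when $K\leq 3$, the upper bound is proved.

\emph{Construction.} For $K\leq 3$, take a directly observed stationary Markov chain with a positive invertible transition matrix. The law of $(Y_1,Y_2)$ has rank $K$, so $K$ states are needed.

Let $K\geq 4$. Put $(k_0,k_1)=(1,K-1)$ if $K\leq 5$, and $(k_0,k_1)=(3,K-3)$ if $K\geq 6$. When $k_i\geq 3$, let
$$\lambda_i=\exp\left(\frac{2\pi\mathrm{i}}{k_iT}\right),\qquad \mathsf{X}_i(t)=\{\lambda_i^t\omega:\omega^{k_i}=1\}.$$
This is a rotating regular polygon, which returns to its position after $T$ steps. When $k_i=1$, let $\lambda_i=1$ and $\mathsf{X}_i(t)=\{0\}$. Fix $\rho\in(0,1)$ with $\rho^{KT}>1/2$. Put $\varphi(z)=1+\varepsilon\re z$, with $\varepsilon\in(0,1)$ so small that $1/2<\rho\varphi(z')/\varphi(z)<1$ whenever $|z|,|z'|\leq 1$.

The states at time $t$ are the pairs $(i,z)$ with $i\in\{0,1\}$ and $z\in\mathsf{X}_i(t)$. The state $(i,z)$ emits $i$. It moves to $(i,\lambda_iz)$ with probability $\rho\varphi(\lambda_iz)/\varphi(z)$. Otherwise it moves to $(1-i,z')$, where $z'\in\mathsf{X}_{1-i}(t+1)$ is drawn with probability proportional to $\varphi(z')^2$. Up to a permutation of its columns, $Q(t)$ is strictly diagonally dominant, so \ref{hyp-inv} holds. We run the chain with periodic marginals $\pi(t)$, which are then positive.

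The sums of $z$ and of $z^2$ over $\mathsf{X}_i(t)$ vanish. Hence a spell of $i$'s starting at time $t$ lasts more than $n$ steps with probability
$$s_i(n)=\rho^n\,\frac{\sum_{z\in\mathsf{X}_i(t)}\varphi(z)\varphi(\lambda_i^nz)}{\sum_{z\in\mathsf{X}_i(t)}\varphi(z)^2}=\rho^n\,\frac{2+\varepsilon^2\re\lambda_i^n}{2+\varepsilon^2}.$$
This depends neither on $t$ nor on the earlier spells. The pair formed by $Y_t$ and the age of the current spell is therefore a homogeneous Markov chain. It is irreducible, aperiodic and positive recurrent. Its marginals are periodic, so they are constant by the convergence theorem, and $Y$ is stationary. Moreover, for some $\gamma>0$,
\begin{equation}\label{eq-run}
\Prob(Y_1=\dots=Y_n=i)=\gamma\sum_{l\geq n-1}s_i(l)=\frac{\gamma\rho^{n-1}}{2+\varepsilon^2}\left(\frac{2}{1-\rho}+\varepsilon^2\re\frac{\lambda_i^{n-1}}{1-\rho\lambda_i}\right).
\end{equation}

\emph{Lower bound.} Let $(\pi',Q',\nu')$ be any HMM for $Y$ with at most $KT$ states, where $\pi'$ is stationary and positive. Let $M=\diag(\nu'_k(\{i\}))_k\,Q'$. The left side of \eqref{eq-run} equals $\pi'M^n\one$. Since $\pi'$ is positive, $M$ has spectral radius $\rho$. Since $\pi'M^n\one$ satisfies the linear recurrence given by the characteristic polynomial of $M$, the number $\rho\lambda_i$ is an eigenvalue of $M$.

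Some irreducible diagonal block $M'$ of $M$ has this eigenvalue, and so has spectral radius $\rho$. By the Perron--Frobenius theorem, the period $d\leq KT$ of $M'$ is a multiple of the multiplicative order of $\lambda_i$. Let $b_1,\dots,b_d$ be the maxima of $\nu'_k(\{i\})$ over the $d$ cyclic classes of $M'$. The row sums of $(M')^d$ are at most $b_1\cdots b_d$, so
$$b_1\cdots b_d\geq\rho^d>1/2.$$
Thus at least $d$ states emit $i$ with probability greater than $1/2$. No state can do so for both symbols. The number of states is therefore at least the sum of the orders of $\lambda_0$ and $\lambda_1$. This sum is $1+(K-1)T$ if $K\leq 5$, and $KT$ if $K\geq 6$.

\emph{Positivity.} Replace $Q(t)$ by $(1-\eta)Q(t)+\eta\one\pi(t+1)$, and flip each output with probability $\eta$. Before the flips, the new process consists of independent copies of $Y$ placed between independent Bernoulli cutting times, so it is stationary. For small $\eta>0$, \ref{hyp-inv} holds and all the probabilities are positive. By compactness of the parameter set, the laws of binary HMM with a given number of states form a weakly closed set. The order thus cannot be smaller than that of $Y$ once $\eta$ is small enough.
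\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item For $K\geq 6$, the value $KT$ is also the maximum without \ref{hyp-inv}. By \eqref{eq-trivial}, the extremal process satisfies $\kappa_Y(S)=KT/S$ for every divisor $S$ of $T$.
\item In the construction, let the states of type $0$ emit $0$ and those of type $1$ emit an exponential variable. We get a rainfall model with six states and period $365$, in which no statistic of the rain shows any season. A homogeneous model of the same rain needs $2190$ states.
\item Assumption \ref{hyp-inv} cannot be dropped for $K=3$, as the next example shows.
\end{itemize}

\paragraph{Example}Let $\mathsf{Y}=\{-,0,+\}$. Consider the measures $m_\pm=\frac14\delta_{\pm1/2}$ on $\R$. Let $m_0=\frac25\delta_{-1/2}+\frac1{10}\delta_2$ at even times, and let $m_0$ be the mirror image of this measure at odd times. At time $t$, the sum $w_t=m_-+m_0+m_+$ is a centred probability measure on three points, which we take as states. Put $\pi(t)=w_t$, $Q_{xx'}(t)=(1-xx')w_{t+1}(\{x'\})\geq 0$ and $\nu_{x,t}(\{y\})=m_y(\{x\})/w_t(\{x\})$. A word has probability $\int\prod_t(1-x_tx_{t+1})\prod_tm_{y_t}(dx_t)$. This involves only the moments $m_y^{(0)},m_y^{(1)},m_y^{(2)}$ of order at most two, which do not depend on $t$. So $Y$ is stationary and $\kappa_Y(2)\leq 3$.

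Suppose that a HMM $(\pi',Q',\nu')$ with at most three states generates $Y$. Let $\phi(\pm)=\mp4$ and $\phi(0)=0$. Put $a_k=\mathbb{E}[\phi(Y_0)\mid X_1=k]$, $b_k=\mathbb{E}[\phi(Y_2)\mid X_1=k]$ and $W_{yk}=\pi'_k\nu'_k(\{y\})$. The law of $(Y_0,Y_1,Y_2)$ gives
$$\sum_kW_{yk}\,(1,a_k,b_k,a_kb_k)=\big(m_y^{(0)},m_y^{(1)},m_y^{(1)},m_y^{(2)}\big).$$
The three vectors on the right are independent, so $W$ is invertible and $a=b$. The law of $(Y_1,Y_2)$ then gives $Q'_{kl}=\pi'_l(1-a_ka_l)$, whence $|a_k|\leq 1$. Now the equations for $y=\pm$ force $\pm1/2$ to be among the $a_k$, and the equation for $y=0$ forces both $1$ and $-1$ to be. This is impossible, so $\kappa_Y(1)\geq 4$.

\section{The order as a function of the period}\label{sec3}

From now on, $\mathsf{Y}$ is finite and \ref{hyp-inv} is not assumed. A \emph{relation} is a compact semialgebraic set $\Gamma\subset\R^d\times\R^d$, that is, a compact set given by a Boolean combination of polynomial inequalities. A \emph{$T$-orbit} of $\Gamma$ is a $T$-periodic sequence $(x_t)$ with $(x_t,x_{t+1})\in\Gamma$ for all $t$. A function $f:\{1,2,\dots\}\to\{0,1,\dots\}$ is a \emph{profile} if it is bounded and if, for every $j\geq 0$, there is a relation $\Gamma_j$ such that
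$$f(T)\leq j\iff\Gamma_j\text{ has a }T\text{-orbit}.$$
We shall prove that the functions $\kappa_Y$ are exactly the profiles, up to an additive constant.

\subsection{Preliminary lemmas}

The first lemma puts a profile in bilinear form. The second encodes bilinear inequalities by inclusions of cones, and the third turns cones into a process.

\begin{lem}\label{lem-form}
Let $f$ be a profile and $m\geq\max(1,\max f)$ an integer. There exist $d\geq m$ and bilinear forms $F_1,\dots,F_s$ on $\R^{d+1}$ with the following property. Call \emph{solution} a sequence of points $x_t=(x_t^0,\dots,x_t^d)$ of $\mathsf{D}=\{1\}\times[0,1]^d$ such that $F_a(x_t,x_{t+1})\geq 0$ for all $a$ and $t$. Along any solution, the coordinates $x^1,\dots,x^m$ are constant and belong to $\{0,1\}$. The minimum of their sum over the $T$-periodic solutions is $f(T)$.
\end{lem}

\begin{proof}
Embed $\Gamma_0,\dots,\Gamma_m$ in a common space. Let $b_j\in\{0,1\}^m$ consist of $j$ ones followed by zeros, and let
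$$\Gamma=\bigcup_{j=0}^m\{((b_j,y),(b_j,y')):(y,y')\in\Gamma_j\}.$$
The orbits of $\Gamma$ have the required property, so it remains to make the constraints bilinear.

A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities \citep[Theorem 2.7.2]{bcr}. Write $\Gamma=\bigcup_p\bigcap_q\{g_{pq}\geq 0\}$. A point is in $\Gamma$ if and only if $\prod_p\sum_q(g_{pq}-w_{pq})^2=0$ for some $w_{pq}\geq 0$, and by compactness the $w_{pq}$ can be taken bounded. Add a variable for each monomial of degree at most that of this equation. We obtain a box and polynomials $P_l$ of degree at most two such that $(z,z')\in\Gamma$ if and only if some point $v=(z,z',w)$ of the box satisfies all the equations $P_l(v)=0$.

Write $P_l(v)=\tilde P_l(v,v)$, with $\tilde P_l$ affine in each argument. Let $x=(v,\bar v)$ be a pair of points of the box. On consecutive points $x=(v,\bar v)$ and $x'=(v',\bar v')$, impose $\bar v'=v$ and $\tilde P_l(v,\bar v')=0$, and require the first block of $v'$ to equal the second block of $v$. These conditions are affine in $x$ and in $x'$. The first block of a solution follows $\Gamma$, and every $T$-orbit of $\Gamma$ lifts to a $T$-periodic solution. Finally, rescale the coordinates other than those of $b_j$ to $[0,1]$, add the coordinate $x^0=1$, and write each equation as two inequalities.
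\end{proof}

The elements of cones are row vectors. A cone is \emph{simplicial} if it is generated by a basis. A \emph{frame} is a pair of polyhedral cones $C^-\subset C^+$ such that $C^-$ has nonempty interior and $C^+$ contains no line. One frame in $\R^3$ is
$$\triangle=\R_+^3\quad\subset\quad\square=\{y:\ y_2,\ y_3,\ y_1+y_2,\ y_1+y_3\geq 0\}.$$
The extreme rays of $\square$ are spanned by $e_1,e_2,e_3$ and $(-1,1,1)$. Hence $\triangle$ is the only simplicial cone between $\triangle$ and $\square$.

\begin{lem}\label{lem-cones}
Let $F_1,\dots,F_s$ be bilinear forms on $\R^{d+1}$. There exist a frame $C^-\subset C^+$ in some $\R^n$, distinct cones $C(x)$ indexed by $x\in\mathsf{D}$, and matrices $L^F,N_1,\dots,N_d$ such that:
\begin{enumerate}
\item the simplicial cones between $C^-$ and $C^+$ are exactly the $C(x)$;
\item $C(x)L^F\subset C(x')$ if and only if $F_a(x,x')\geq 0$ for all $a$;
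\item $C(x)N_j\subset\square$ for all $x$, and $C(x)N_j\subset\triangle$ if and only if $x^j=0$.
\end{enumerate}
Apart from $L^F$, these objects depend only on $d$ and $s$.
\end{lem}

\begin{proof}
We use square matrices indexed by the integers $a\in\{1,\dots,s\}$, the pairs $(a,i)$ with $0\leq i\leq d$, and one more index $*$. Let $p$ be their size and $n=2p$. For $x\in\mathsf{D}$, define $\Xi(x)$ by
$$\Xi(x)_{a,(a,i)}=\Xi(x)_{(a,i),a}=\Xi(x)_{(a,i),(b,i)}=x^i\qquad(1\leq a,b\leq s,\ 0\leq i\leq d).$$
The other entries outside row and column $*$ are zero. Row and column $*$ are chosen so that all row and column sums vanish. The entries assigned the value $x^i$ are connected to each other by moves along rows and columns. The set $\Xi(\mathsf{D})$ is therefore defined by finitely many affine inequalities, each involving a single row or a single column. Let $R_0$ bound the absolute values of the entries on this set.

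For any $p\times p$ matrix $\Xi$, let $C_\Xi=\{(u,v):u\geq 0,\ v\geq u\Xi\}$. This is the simplicial cone generated by the rows of
$$G_\Xi=\begin{pmatrix}I&\Xi\\0&I\end{pmatrix}.$$
We put $C(x)=C_{\Xi(x)}$.

\emph{Statement 1.} Let $C$ be simplicial, with $C_{R_0J}\subset C\subset C_{-R_0J}$. The vectors $(0,e_j)$ belong to $C$ and span extreme rays of $C_{-R_0J}$, so they are generators of $C$. The projection of $C$ on the first factor is $\R_+^p$, so the other $p$ generators project on the coordinate axes. Thus $C=C_\Xi$, and the two inclusions say exactly that the entries of $\Xi$ lie in $[-R_0,R_0]$.

Next, $(\one,0)\in C_\Xi$ means that the column sums of $\Xi$ are nonpositive. The inclusion $C_\Xi\subset\{(u,v):v\one\geq 0\}$ means that its row sums are nonnegative. Together, these two conditions say that all the sums vanish. Given this, adding a multiple of $\one$ to the coefficients lets us write the remaining inequalities as follows.
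\begin{itemize}
\item An inequality on column $j$ reads $u\Xi_{\cdot j}\leq\beta$, with $u\geq 0$. It is equivalent to $(u,v)\in C_\Xi$, where $v_j=\beta$ and the other entries of $v$ equal $R_0\sum_lu_l$.
\item An inequality on row $i$ reads $\beta+\Xi_{i\cdot}w\geq 0$, with $w\geq 0$. It is equivalent to the nonnegativity on $C_\Xi$ of the form $(u,v)\mapsto uw'+vw$, where $w'_i=\beta$ and the other entries of $w'$ equal $R_0\sum_lw_l$.
\end{itemize}
Let $C^-$ be generated by $C_{R_0J}$ and all these vectors. Let $C^+$ be the intersection of $C_{-R_0J}$ with all these half-spaces. Statement 1 follows.

\emph{Statement 2.} Let $\Lambda_{(a,i),(a,j)}=-F_a(e_i,e_j)$, the other entries of $\Lambda$ being zero. Write $\Xi=\Xi(x)$ and $\Xi'=\Xi(x')$. Then $(\Xi\Lambda\Xi')_{aa}=-F_a(x,x')$ for $1\leq a\leq s$. Let $B$ be the matrix $RJ$ with these $s$ diagonal entries replaced by zero, and put
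$$L^F=\begin{pmatrix}RJ&B\\RJ+\Lambda&RJ\end{pmatrix}.$$
Since $\Xi J=J\Xi'=0$, we have
$$G_\Xi L^FG_{\Xi'}^{-1}=\begin{pmatrix}RJ+\Xi\Lambda&B-\Xi\Lambda\Xi'\\RJ+\Lambda&RJ-\Lambda\Xi'\end{pmatrix}.$$
The inclusion $C(x)L^F\subset C(x')$ holds if and only if this matrix is nonnegative. For $R$ large enough, uniformly in $x$ and $x'$, all its entries are positive except possibly the $s$ entries equal to $F_a(x,x')$.

\emph{Statement 3.} The condition $x^j\leq 0$ is an inequality on one row of $\Xi(x)$. As above, there is a linear form $\phi_j$ which is nonnegative on $C(x)$ if and only if $x^j=0$. Since $C^+$ contains no line, some linear form $\psi_j$ satisfies $\psi_j\geq|\phi_j|$ on $C^+$. Take for $N_j$ the map $(\phi_j,\psi_j,\psi_j)$.
\end{proof}

Now let $\mathsf{A}$ be a finite set. Suppose that we are given a frame $C_i^-\subset C_i^+$ in $\R^{r_i}$ for each $i\in\mathsf{A}$, and an $r_i\times r_j$ matrix $L_{ij}$ for each $i,j\in\mathsf{A}$. Put $r=\sum_ir_i$. A family of polyhedral cones $C_i(t)$ is \emph{admissible} if, for all $i$, $j$ and $t\in\mathbb{Z}$,
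\begin{equation}\label{eq-adm}
C_i^-\subset C_i(t)\subset C_i^+,\qquad C_i(t)L_{ij}\subset C_j(t+1).
\end{equation}

\begin{lem}\label{lem-process}
Assume that some admissible family is constant in time. Then there exist a stationary process $Y$ on a finite alphabet and an integer $K_0$ such that, for all $T$ and all integers $e$:
\begin{enumerate}
\item if a $T$-periodic admissible family has at most $r+e$ generators in total at each time, then $\kappa_Y(T)\leq K_0+e$;
\item if $\kappa_Y(T)=K_0+e$, then $e\geq 0$, and there are sets $\mathsf{A}(t)\subset\mathsf{A}$ with $|\mathsf{A}\setminus\mathsf{A}(t)|\leq e$ and simplicial cones $C_i(t)$, $i\in\mathsf{A}(t)$, all $T$-periodic, which satisfy \eqref{eq-adm} whenever $i\in\mathsf{A}(t)$ and $j\in\mathsf{A}(t+1)$.
\end{enumerate}
The alphabet and $K_0$ depend only on the frames.
\end{lem}

\begin{proof}
\emph{The process.} Choose a matrix $U_i$ whose rows are nonzero and generate $C_i^-$. Choose a matrix $V_i$ with nonzero columns such that $C_i^+=\{v:vV_i\geq 0\}$. Both have rank $r_i$. By repeating rows or columns, we make $U_iV_i$ square. Let $U$ and $V$ be the block diagonal matrices with these blocks, of sizes $\Omega\times r$ and $r\times\Omega$. Multiplying $L=(L_{ij})$ by a positive constant does not affect \eqref{eq-adm}, so we assume that $\|L\|<1$.

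Let $h=(I-L)^{-1}V\one$. For an admissible family, the product cones $\mathbf{C}(t)=\prod_iC_i(t)$ satisfy $\mathbf{C}(t)L\subset\mathbf{C}(t+1)$. If $v\in\mathbf{C}(t)$ is nonzero, then $vL^kV\geq 0$ for all $k$ and $vV\neq 0$, so $vh>0$. In particular, we can rescale the rows of $U$ so that $Uh=\one$.

Let $H=(I+J)/(\Omega+1)$, which is a positive invertible stochastic matrix of size $\Omega$. The matrix $U(I-L)^{-1}VH$ is positive and stochastic. Let $\alpha>0$ be its invariant distribution, and put $u=\sum_{k\geq 0}\alpha UL^k$. Then $u\in\mathbf{C}(t)$ for every admissible family and every $t$. Moreover, $uV\geq\alpha UV$ has positive entries, because each block of $\alpha U$ is interior to $C_i^-$. Define
$$\hat L=\begin{pmatrix}0&U&0\\0&L&V\\H&0&0\end{pmatrix},\qquad\hat u=\beta\,(\alpha,u,uV),\qquad\hat h=\begin{pmatrix}\one\\h\\\one\end{pmatrix},$$
where $\beta>0$ is chosen so that $\hat u\hat h=1$. We have $\hat u\hat L=\hat u$ and $\hat L\hat h=\hat h$.

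The alphabet consists of an \emph{entry letter} $o^-$ for each of the first $\Omega$ coordinates, a letter $i\in\mathsf{A}$ for each middle block, and an \emph{exit letter} $o^+$ for each of the last $\Omega$ coordinates. Let $\Pi_y$ be the projection on the coordinates of the letter $y$. We set
\begin{equation}\label{eq-words}
\Prob(Y_1=y_1,\dots,Y_n=y_n)=\hat u\,\Pi_{y_1}\hat L\,\Pi_{y_2}\cdots\hat L\,\Pi_{y_n}\hat h,\qquad K_0=2\Omega+r.
\end{equation}

\emph{Statement 1.} Take a $T$-periodic admissible family. Let $G(t)$ be the block diagonal matrix whose rows are the generators of the $C_i(t)$, normalized by $G(t)h=\one$, and let $\hat G(t)=\diag(I,G(t),I)$. By admissibility, there are nonnegative $T$-periodic matrices $Q(t)$ and a nonnegative vector $\pi$ such that
$$\hat G(t)\hat L=Q(t)\hat G(t+1),\qquad\hat u=\pi\hat G(1).$$
Multiplying by $\hat h$ shows that $Q(t)$ and $\pi$ are stochastic. Take the rows of $\hat G(t)$ as states, each emitting its own letter. Then $D_{\{y\}}(t)\hat G(t)=\hat G(t)\Pi_y$, so this SHMM has the word probabilities \eqref{eq-words}. Applied to the constant family, this shows that \eqref{eq-words} defines a process, which is stationary because $\hat u\hat L=\hat u$. In general, it proves statement 1.

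\emph{Statement 2.} Consider any SHMM for $Y$ with period $T$ and $K_0+e$ states. Its emissions need not be deterministic. The matrix
$$\big(\Prob(Y_t=o^+,Y_{t+1}=\tilde o^-)\big)_{o,\tilde o}=\beta\diag(uV)H$$
has rank $\Omega$. Hence, at each time, at least $\Omega$ states can emit an exit letter and at least $\Omega$ states can emit an entry letter. No state can do both. Indeed, $Y_t$ and $Y_{t+1}$ are independent given $X_t$, while an exit letter is always followed by an entry letter and an entry letter never is. If $S_i(t)$ denotes the set of states with $\nu_{k,t}=\delta_i$, we obtain
\begin{equation}\label{eq-count}
\sum_{i\in\mathsf{A}}|S_i(t)|\leq r+e.
\end{equation}

Let $o$ belong to the block of $i$. The letter $o^-$ is always followed by $i$, and the letter $o^+$ is always preceded by $i$. By conditional independence, each of the events $\{Y_{t-1}=o^-\}$ and $\{Y_{t+1}=o^+\}$ implies $X_t\in S_i(t)$ almost surely. For such $o$ and for $k\in S_i(t)$, put
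$$A_i(t)_{ok}=\Prob(X_t=k\mid Y_{t-1}=o^-),\qquad B_i(t)_{ko}=\Prob(Y_{t+1}=o^+\mid X_t=k).$$
Let $Q^{ij}(t)$ be the restriction of $Q(t)$ to $S_i(t)\times S_j(t+1)$. Computing the probabilities of the words $o^-i\,\tilde o^+$ and $o^-ij\,\tilde o^+$ in two ways gives
\begin{equation}\label{eq-fact}
U_iV_i=A_i(t)B_i(t),\qquad U_iL_{ij}V_j=A_i(t)Q^{ij}(t)B_j(t+1).
\end{equation}
As $U_iV_i$ has rank $r_i$, we have $|S_i(t)|\geq r_i$. By \eqref{eq-count}, $e\geq 0$ and the set $\mathsf{A}(t)=\{i:|S_i(t)|=r_i\}$ misses at most $e$ letters.

For $i\in\mathsf{A}(t)$, the matrices $B_i(t)$ and $V_i$ have the same row space. So $B_i(t)=G_i(t)V_i$ for a unique invertible matrix $G_i(t)$, and then $U_i=A_i(t)G_i(t)$. Since $A_i(t)$ and $B_i(t)$ are nonnegative, the cone $C_i(t)$ generated by the rows of $G_i(t)$ lies between $C_i^-$ and $C_i^+$. If also $j\in\mathsf{A}(t+1)$, we can cancel $A_i(t)$ on the left and $V_j$ on the right in the second identity of \eqref{eq-fact}. This gives $G_i(t)L_{ij}=Q^{ij}(t)G_j(t+1)$, hence $C_i(t)L_{ij}\subset C_j(t+1)$.
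\end{proof}

\subsection{Characterization}

\begin{theo}\label{theo-profile}
A function $f:\{1,2,\dots\}\to\{0,1,\dots\}$ is a profile if and only if there exist a stationary process $Y$ on a finite alphabet and an integer $K_0$ such that
$$\kappa_Y(T)=K_0+f(T)\qquad\text{for all }T\geq 1.$$
\end{theo}

\begin{proof}
Let $f$ be a profile, and apply Lemmas \ref{lem-form} and \ref{lem-cones}. Let $\mathsf{A}$ consist of $m$ \emph{control letters}, each with the frame $C^-\subset C^+$, and of $m$ \emph{flag letters} $j=1,\dots,m$, each with the frame $\triangle\subset\square$. For control letters $c,c'$ and a flag letter $j$, put $L_{cc'}=L^F$ and $L_{cj}=N_j$. The other blocks are zero.

Take a $T$-periodic solution $(x_t)$ with $x^1+\dots+x^m=f(T)$. Give each control letter the cone $C(x_t)$. Give the flag letter $j$ the cone $\square$ if $x^j=1$, and the cone $\triangle$ otherwise. This family is admissible and has $r+f(T)$ generators. For $T=1$ it is constant, so Lemma \ref{lem-process} provides $Y$ and $K_0$, and $\kappa_Y(T)\leq K_0+f(T)$ for all $T$.

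Suppose that $\kappa_Y(T)=K_0+e$ with $e<f(T)$. Then $e<m$, so each set $\mathsf{A}(t)$ contains a control letter. The cone of the first such letter is $C(x_t)$ for some $x_t\in\mathsf{D}$. By \eqref{eq-adm} and Lemma \ref{lem-cones}, $(x_t)$ is a $T$-periodic solution. Hence $x^j=1$ for at least $f(T)$ indices $j\leq m$. None of these flag letters belongs to $\mathsf{A}(1)$, for its cone would be $\triangle$ and would contain $C(x_0)N_j$. Thus $e\geq f(T)$, a contradiction.

Conversely, assume that $\kappa_Y=K_0+f$. By \eqref{eq-trivial}, $f\leq f(1)$. Fix $K\geq 1$. We must find a relation that has a $T$-orbit if and only if $\kappa_Y(T)\leq K$; for $K\leq 0$ the empty relation will do. Let $(\pi^0,Q^0,\nu^0)$ be a stationary HMM for $Y$, with $N$ states. Consider the points $x=(\pi,Q,\nu,W)$, where $(\pi,Q,\nu)$ are the parameters of a HMM with $K$ states and $W$ is a subspace of $\R^{K+N}$, represented by its orthogonal projection matrix. Put $M_y(x)=\diag(D_{\{y\}}Q,D^0_{\{y\}}Q^0)$. Let $\Gamma$ be the set of pairs $(x,x')$ such that
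$$\one\in W,\qquad(\pi,-\pi^0)\perp W,\qquad M_y(x)W'\subset W\quad\text{for all }y.$$
These are polynomial equations on a compact semialgebraic set, so $\Gamma$ is a relation.

Along a $T$-orbit, $W_1$ contains every vector $M_{y_1}(x_1)\cdots M_{y_n}(x_n)\one$. The SHMM with initial distribution $\pi_1$ and parameters $(Q_t,\nu_t)$ therefore has the same word probabilities as $Y$. In the other direction, take a SHMM for $Y$ with $K$ states, period $T$ and marginals $\pi(t)$. Let $W_t$ be the span of the vectors $M_{y_1}(x_t)\cdots M_{y_n}(x_{t+n-1})\one$ for $n\geq 0$, which depend only on the parameters of the two models. By stationarity, $W_t$ is orthogonal to $(\pi(t),-\pi^0)$, and we obtain a $T$-orbit.
\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item The process $Y$ is itself a homogeneous HMM, with $K_0+f(1)$ states.
\item The constant $K_0$ depends on $f$ and is much larger than $\max f$. Theorem \ref{theo-profile} describes the differences between orders, while Theorem \ref{theo-cost} concerns their ratios.
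\end{itemize}

\subsection{Applications}

\subsubsection{The hidden period is not identifiable}

\begin{cor}
Let $\mathcal{T}$ be a nonempty finite set of positive integers. There is a stationary process $Y$ such that $\kappa_Y$ attains its minimum exactly at the multiples of the elements of $\mathcal{T}$.

Likewise, let $f:\{1,\dots,T_0\}\to\{0,1,\dots\}$ satisfy $f(T)\leq f(S)$ whenever $S$ divides $T$. There is a stationary process $Y$ such that $\kappa_Y-f$ is constant on $\{1,\dots,T_0\}$.
\end{cor}

\begin{proof}
A disjoint union of directed cycles with lengths in $\mathcal{T}$ is a finite relation. It has a $T$-orbit if and only if $T$ is a multiple of an element of $\mathcal{T}$. The function equal to $0$ at these multiples and to $1$ elsewhere is thus a profile. For the same reason, $T\mapsto\min\{f(S):S\leq T_0,\ S\text{ divides }T\}$ is a profile, and it extends $f$. Apply Theorem \ref{theo-profile}.
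\end{proof}

The period of a smallest model is therefore not determined by the observations, even up to multiples. Two smallest models may have coprime periods although no homogeneous model has as few states.

\subsubsection{Useful seasons cannot be detected by an algorithm}

\begin{cor}
There exist an integer $K$ and a finite alphabet for which the following problem is undecidable. Given a stationary HMM with $K+1$ states and rational parameters, decide whether a SHMM with $K$ states, of any period, generates the same process.
\end{cor}

\begin{proof}
There is a counter machine for which it is undecidable whether it halts when started with a given integer $N$ in its first counter and $0$ in the others \citep{minsky}. Each instruction increments a counter, or tests a counter for zero and decrements it otherwise, or halts. We simulate it by a piecewise affine map, in the spirit of \citet{koiran}.

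A point consists of an instruction number, a coordinate $\xi_l\in[0,1]$ for each counter, a parameter $\eta\in[0,1]$ that never changes, and a point $\zeta$ of the unit circle. The counter value $n$ is coded by $\xi_l=2^{-n}$. An increment halves $\xi_l$. A test takes the zero branch if $\xi_l=1$; if $\xi_l\leq 1/2$, it takes the other branch and doubles $\xi_l$. Both kinds of instruction multiply $\zeta$ by $(3+4\mathrm{i})/5$. The halting instruction leads to the initial instruction, with $\xi=(\eta,1,\dots,1)$ and $\zeta=1$. This defines a relation $\Gamma_0$, given by weak polynomial inequalities with rational coefficients.

Since $(3+4\mathrm{i})/5$ is not a root of unity, every periodic orbit passes through the halting instruction. When $\eta=2^{-N}$, it then follows the computation on input $N$. So $\Gamma_0$ has a periodic orbit with $\eta=2^{-N}$ if and only if the machine halts on $N$.

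Let $\Gamma_1$ be the identity relation on the same set of points. Carry out the construction of Lemma \ref{lem-form} once, with $m=1$, and add two inequalities expressing $\eta=2^{-N}$. The integers $d$ and $s$ do not depend on $N$. Hence neither do the alphabet and the constant $K=K_0$ in the proof of Theorem \ref{theo-profile}. The resulting process satisfies $\kappa_Y(T)\leq K$ for some $T$ if and only if the machine halts on $N$.

Finally, a rational fixed point of $\Gamma_1$ with $\eta=2^{-N}$ lifts to a rational constant solution. The constructions of Lemmas \ref{lem-cones} and \ref{lem-process} only use rational bounds and rational linear systems of equations and inequalities. From $N$, they compute a HMM for $Y$ with $K+1$ states and rational parameters.
\end{proof}

For each given $T$, the condition $\kappa_Y(T)\leq K$ is decidable, by the last part of the proof of Theorem \ref{theo-profile} and Tarski's decision procedure for the reals. Hence the least period that saves a state, when there is one, is not bounded by any computable function of the input.

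\section{Conclusion}

We showed that the season of a hidden Markov model need not be a property of its observations. With invertible transition matrices, a season can be removed from a stationary model at no cost when there are at most three states, or when the emission distributions are distinct. From six states on, removing it can multiply the number of states by the full period. Up to an additive constant, the order can depend on the period in any way that the periodic orbits of semialgebraic relations allow. When states share emission distributions, finding the period of the data thus does not settle the period of the smallest model.

Three questions remain. Without invertibility, we have not determined the worst case for $K=3,4,5$. We do not know whether the inequalities \eqref{eq-trivial} are asymptotically the only constraints on the ratios $\kappa_Y(S)/\kappa_Y(T)$. Lastly, our results concern exact equality of laws, and they do not say how many observations are needed to prefer a small seasonal model to a homogeneous approximation.

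\end{document}
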